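# When Is Nonparametric Eigenvalue Regularization Nonparametric? A Connectedness Criterion for Sample Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency theory of the sample-splitting covariance estimator NERCOME treats the population variance along a sample eigenvector as a function of the sample eigenvalue. We ask for which distributions this is legitimate, assuming only that linear combinations of the coordinates have bounded fourth moments. Away from the eigenvalue zero there is a single obstruction: the population may split into two asymptotically orthogonal subpopulations. If it does not, the sample eigenvectors are quantum weak mixing, whatever the dependence among the coordinates. If it does, weak mixing fails after one subpopulation is rescaled. We deduce that NERCOME is efficient far beyond the model with independent components, including in factor models. We also give a Gaussian mixture for which it is inefficient as soon as order $n^{1/2}$ observations are held out.

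# 1 Introduction

Let $y,y_1,\dots,y_n$ be i.i.d. vectors in $\mathbb R^p$ with law $\mu=\mu_n$, where $p/n\to c\in(0,\infty)$. Put $\Sigma=E(yy^T)$ and $S=n^{-1}\sum_k y_ky_k^T$. With $\lambda_i$ and $\mathbf p_i$ the eigenvalues and orthonormal eigenvectors of $S$, define
$$\mathcal D_S(A)=\sum_{i=1}^p(\mathbf p_i^TA\mathbf p_i)\,\mathbf p_i\mathbf p_i^T .$$
The ideal estimator is $\widehat\Sigma_{\rm Ideal}=\mathcal D_S(\Sigma)$.

Lam (2016) splits the data into parts of sizes $m$ and $n-m$, with sample covariance matrices $\widetilde\Sigma_1$ and $\widetilde\Sigma_2$. His estimator NERCOME is $\widehat\Sigma_m=\mathcal D_{\widetilde\Sigma_1}(\widetilde\Sigma_2)$, and $\widehat\Sigma_{m,M}$ is its average over $M$ splits chosen independently of the data. The efficiency loss of an estimator is
$$EL(\Sigma,\widehat\Sigma)=1-L(\Sigma,\widehat\Sigma_{\rm Ideal})/L(\Sigma,\widehat\Sigma).$$
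Here $L$ is either the squared Frobenius loss or the inverse Stein's loss $SL(\Sigma,\widehat\Sigma)=\operatorname{tr}(\Sigma\widehat\Sigma^{-1})-\log\det(\Sigma\widehat\Sigma^{-1})-p$.

No model is needed to show that $\widehat\Sigma_m$ is close to $\widehat\Sigma_{{\rm Ideal},m}=\mathcal D_{\widetilde\Sigma_1}(\Sigma)$. The difficulty is to compare the two ideal estimators, since deleting one observation can change the eigenvectors substantially (Bartz, 2016). Lam makes the comparison in Lemma S.4 of his supplement, for $y=\Sigma^{1/2}z$ where $z$ has independent entries. His equation (S.3) replaces $\mathbf p_i^T\Sigma\mathbf p_i$ by a function of $\lambda_i$ inside nonlinear statistics. This is more than is provided by the theorem of Ledoit and Péché (2011), which concerns averages over many indices.

The replacement can fail. Suppose that $y$ lies in one of two orthogonal subspaces, each with probability $1/2$. Then the spectrum of $S$ is the union of two spectra, and neighbouring eigenvalues can belong to different subspaces. We prove that this is essentially the only way in which it can fail for eigenvalues bounded away from zero.

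Statements of this kind are known as quantum ergodicity or eigenstate thermalization. For sample covariance matrices, Ding et al. (2024) find the limit of each $\mathbf p_i^T\Sigma\mathbf p_i$ under independent entries, high moments and a regular population spectrum; see also the preprint arXiv:2612.09201. Cipolloni et al. (2021) and Riabov and Erdős (2024) treat Wigner and Wigner-type matrices. For dependent coordinates, Fan et al. (2026) and Ma and Misiakiewicz (2026) prove local laws when all quadratic forms in $y$ concentrate, an assumption which excludes even the multivariate $t$ distribution. Lamrani et al. (2025) compute the error of a single split for Gaussian data.

The thermalization results cited above control individual eigenvectors. Ours controls all but a vanishing proportion of them, with no rate. In return it needs no independence of coordinates, concentration of quadratic forms, limiting spectrum or spectral regularity, and it has a converse. We know of no earlier necessary and sufficient condition.

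# 2 Assumptions and Main Results

## 2.1 Assumptions

For a Borel set $U\subset\mathbb R^p$, write $\Sigma_U=E(yy^T\mathbf 1_{\{y\in U\}})$. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

**(N1)** $\sup_{|v|=1}E(v^Ty)^4=O(1)$.

**(N2)** (Connectedness.) For each $\delta>0$ there is $\gamma>0$ such that, for all large $n$ and all $U$,
$$\min(\operatorname{tr}\Sigma_U,\operatorname{tr}\Sigma_{U^c})\ge\delta p\quad\Longrightarrow\quad\operatorname{tr}(\Sigma_U\Sigma_{U^c})\ge\gamma p .$$

**(N3)** $\lim_{\tau\downarrow0}\limsup_n p^{-1}E\,\#\{i:0<\lambda_i<\tau\}=0$.

Join two points $y,y'$ by an edge of weight $(y^Ty')^2$. Then $\operatorname{tr}(\Sigma_U\Sigma_{U^c})$ is the weight of the cut between $U$ and $U^c$, which explains the name of (N2). Assumption (N3) permits $c=1$ and any number of zero eigenvalues, and is not needed for Theorem 1. Both follow from a simpler condition.

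**(N4)** For each $\delta>0$, $\lim_{\varepsilon\downarrow0}\limsup_n\sup_\Pi P(|\Pi y|^2\le\varepsilon p)=0$, where $\Pi$ ranges over the orthogonal projections of rank at least $\delta p$.

**Proposition 1** *Assumptions (N1) and (N4) imply (N2) and (N3). They hold for the following profiles, in which $z$ has independent standardized entries with bounded fourth moments.*

(I) $y=\Sigma^{1/2}z$, with the eigenvalues of $\Sigma$ bounded away from $0$ and $\infty$.

(II) $y=x+\sigma z$, where $\sigma>0$ is fixed and $x$ is *any* vector that satisfies (N1) and is independent of $z$.

(III) Any $y$ satisfying (N1) for which the variables $v^Ty$, $|v|=1$, have uniformly bounded densities.

(IV) Finite mixtures of the above, and their products with an independent positive scalar that has a fixed law and a finite fourth moment.

## 2.2 Weak mixing of sample eigenvectors

Let $A$ be a nonrandom real symmetric matrix, $\mathcal I\subset(0,\infty)$ a compact interval and $\eta>0$. Define
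$$W_n(A,\mathcal I,\eta)=\inf_f\frac1pE\sum_{i:\lambda_i\in\mathcal I}\Big\{\big(\mathbf p_i^TA\mathbf p_i-f(\lambda_i)\big)^2+\sum_{j\ne i:\,|\lambda_j-\lambda_i|\le\eta}(\mathbf p_i^TA\mathbf p_j)^2\Big\}.\tag{2.1}$$
The infimum is over nonrandom $f:\mathbb R\to[-1,1]$ with Lipschitz constant at most $1/\eta$. Adapting the terminology of Zelditch (1996), we call $y$ *weak mixing* if, for every $\mathcal I$,
$$\lim_{\eta\downarrow0}\ \limsup_n\ \sup_{\|A\|\le1}W_n(A,\mathcal I,\eta)=0 .$$

**Theorem 1** *Let (N1) hold.*

*(i) If (N2) holds, then $y$ is weak mixing.*

*(ii) If (N2) fails, then there are sets $U=U_n$ and a constant $\sigma>0$ such that $y\mathbf 1_U+\sigma y\mathbf 1_{U^c}$ is not weak mixing.*

*Consequently, (N2) holds if and only if $w_n(y)y$ is weak mixing for every sequence of weight functions $w_n$ uniformly bounded away from $0$ and $\infty$.*

Rescaling is allowed in (ii) because two orthogonal subpopulations may have disjoint spectra.

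## 2.3 Efficiency of NERCOME

From now on, the eigenbasis of a null space is drawn uniformly at random. In other eigenspaces we allow any choice that depends only on the matrix. The next theorem shows that the ideal estimator is stable under arbitrary perturbations of small rank.

**Theorem 2** *Let (N1) to (N3) hold. Let $S'$ be a positive semi-definite matrix, depending on the data in any way, with $\operatorname{rank}(S'-S)\le r_n=o(p)$. Then for nonrandom symmetric $A$ with $\|A\|=O(1)$,*
$$p^{-1}E\|\mathcal D_{S'}(A)-\mathcal D_S(A)\|_F^2\to0 .$$

**Theorem 3** *Suppose that $m/n\to1$.*

*(i) Let (N1) to (N3) hold and $n-m\to\infty$. Then for any $M=M_n\ge1$,*
$$p^{-1}E\|\widehat\Sigma_{m,M}-\widehat\Sigma_{\rm Ideal}\|_F^2\to0 .$$

*(ii) Let $y=Bx+e$, where $x$ has fixed dimension $r\ge0$, $E(xx^T)=I$, $E|x|^4=O(1)$, $E(xe^T)=0$ and $\|B\|_F^2=O(p)$. Suppose that $e$ satisfies (N1) to (N3), and that the eigenvalues of $\Sigma_e=E(ee^T)$ are bounded away from $0$. If $M$ is fixed and $(n-m)/\log n\to\infty$, then*
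$$p^{-1}\big\{SL(\Sigma,\widehat\Sigma_{m,M})-SL(\Sigma,\widehat\Sigma_{\rm Ideal})\big\}\overset{P}{\to}0 .$$

In either case the efficiency loss tends to $0$ in probability, provided that $p^{-1}L(\Sigma,\widehat\Sigma_{\rm Ideal})$ is bounded away from $0$ in probability. Theorems 5 and 6 of Lam (2016) assert almost sure efficiency, but for independent components, under higher moment conditions and without factors.

Moment conditions alone do not suffice for Theorem 3. Below, $\Phi$ is the standard normal distribution function.

**Theorem 4** *There is a sequence of centered Gaussian mixtures satisfying (N1), with $I/5\preceq\Sigma\preceq I$ and $p/n\to4/5$, that has the following property. Let $a>0$, $m/n\to1$ and $n-m\ge an^{1/2}$. Then under the Frobenius loss, for any $M=M_n$ and any $\varepsilon>0$,*
$$\liminf_nP\{EL(\Sigma,\widehat\Sigma_{m,M})\ge1-\varepsilon\}\ge\Phi(a/4)-1/2>0 .$$

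Splits with $n-m\asymp n^{1/2}$ satisfy Lam's condition $\sum_np(n-m)^{-5}<\infty$. The example violates both (N2) and (N3), and we do not claim that either is necessary for efficiency. We leave open whether (N1) alone suffices when $n-m\to\infty$ and $n-m=o(n^{1/2})$.

# 3 Proof of theorems

Five lemmas precede the proof of Theorem 1. The first is a leave-one-out calculation in the manner of Silverstein and Bai (1995); Louart (2021) has two-resolvent equivalents of a similar form under bounds on quadratic forms. Here the effective weight of an observation is kept as a function of that observation. The operator $F$ of Lemma 2 and the bound on its norm are modelled on Ajanki et al. (2017) and Alt et al. (2017). The logarithmic test function in Lemma 4 is due to Moser (1961), and the passage from expansion to quantum ergodicity follows the idea of Anantharaman and Le Masson (2015). Lemma 3 is the step that links $F$ to the graph in (N2).

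We rescale $y$ so that the supremum in (N1) is at most $1$, and write $\|\cdot\|_2$ for the $L^2$ norm. Let $v,w$ be complex unit vectors, $\xi$ any scalar random variable, and $B$ a random matrix independent of $y$ with $\|B\|\le1$. The Cauchy–Schwarz and Minkowski inequalities give
$$\|(v^Ty)(w^Ty)\|_2\le1,\qquad\|E(\xi yy^TB)\|\le\|\xi\|_2,\qquad\big\||y|^2\big\|_2\le p .\tag{3.1}$$

In Lemmas 1 to 4, $z=x+i\eta$, where $x$ lies in a fixed compact interval $\mathcal I^+\subset(0,\infty)$ and $1/\log n\le\eta\le1$. Constants $C$ depend only on $c$ and $\mathcal I^+$. The symbol $\epsilon_n$ denotes a bound $O(n^{-\alpha})$, uniform in $z$, where $\alpha>0$ may change from line to line. It therefore absorbs powers of $1/\eta$. Define
$$R=(S-z)^{-1},\qquad X_A=E(RAR^*),\qquad q(y)=\frac{y^TE(R)y}{n},\qquad g=\frac1{1+q},$$
$$b_A(y)=|g(y)|^2\frac{y^TX_Ay}{n},\qquad\Lambda=E(g\,yy^T),\qquad Q=(\Lambda-z)^{-1}.$$

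For fixed $y$, $q$ is the Stieltjes transform of a measure of mass $|y|^2/n$ on $[0,\infty)$. Hence $\operatorname{Im}q\ge0$ and $\operatorname{Im}(zq)\ge0$, which give $|g|\le|z|/\eta$, $\operatorname{Im}\Lambda\preceq0$ and $\|Q\|\le1/\eta$. Since $\eta RR^*=\operatorname{Im}R$, we also have $|b_A|\le\|A\||g|/\eta$. Note that $Q=Q^T$.

**Lemma 1** *Under (N1), uniformly over real symmetric $A$ with $\|A\|\le2$,*
$$\|E(R)-Q\|\le\epsilon_n,\qquad\big\|X_A-Q\{A+E(b_A\,yy^T)\}Q^*\big\|\le\epsilon_n .$$

*Proof of Lemma 1.* Put $R_1=(S-y_1y_1^T/n-z)^{-1}$, $g_1=(1+y_1^TR_1y_1/n)^{-1}$ and $b_1=|g_1|^2y_1^TR_1AR_1^*y_1/n$. Then $g_1$ and $b_1$ obey the same bounds as $g$ and $b_A$. The Sherman–Morrison formula gives $y_1^TR=g_1y_1^TR_1$ and
$$\begin{aligned}n(R_1-R)&=g_1R_1y_1y_1^TR_1,\\ n(R_1AR_1^*-RAR^*)&=g_1R_1y_1y_1^TR_1AR_1^*+\bar g_1R_1AR_1^*y_1y_1^TR_1^*-b_1R_1y_1y_1^TR_1^* .\end{aligned}$$
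By (3.1), the bilinear forms of the right sides at fixed unit vectors $v,w$ have $L^2$ norm at most $C\eta^{-4}$. The Efron–Stein inequality then yields
$$\|v^T\{R_1-E(R)\}w\|_2+\|v^T(R_1AR_1^*-X_A)w\|_2\le\epsilon_n .$$
Apply this conditionally on $y_1$, with $v=w=y_1/|y_1|$. We obtain $\|g_1-g(y_1)\|_2\le\epsilon_n$ and $E|b_1-b_A(y_1)|\le\epsilon_n$. As $b_1$ and $b_A$ are bounded by $C\eta^{-2}$, also $\|b_1-b_A(y_1)\|_2\le\epsilon_n$.

Now use $SR=I+zR$, exchangeability, (3.1) and the independence of $R_1$ and $y_1$. With errors in operator norm,
$$\begin{aligned}I+zE(R)&=E(g_1y_1y_1^TR_1)=\Lambda E(R)+O(\epsilon_n),\\ AE(R^*)+zX_A&=E(g_1y_1y_1^TR_1AR_1^*)-E(b_1y_1y_1^TR_1^*)\\&=\Lambda X_A-E(b_A\,yy^T)E(R^*)+O(\epsilon_n).\end{aligned}$$
Multiplying on the left by $Q$ gives both claims. □

Let $F$ be the integral operator on $L^2(\mu)$ with the symmetric nonnegative kernel
$$F(y,y')=n^{-1}|g(y)g(y')|\,|y^TQy'|^2 .$$
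We need the functions
$$h_A=\eta|g|\frac{y^TX_Ay}{n},\qquad h=h_I=|g|\operatorname{Im}q,\qquad s=|g|\frac{|y|^2}n,\qquad t=|g|\frac{|Qy|^2}n .$$
They satisfy $0\le h\le1$, $|h_A|\le\|A\|h$, $|g|h=-\operatorname{Im}g$ and $\eta b_A=|g|h_A$.

**Lemma 2** *Under (N1), the following hold for all large $n$.*

*(a) $\|F\|\le1$.*

*(b) $\|g\|_2\le C$ and $|\operatorname{tr}E(R)|\le Cn$.*

*(c) $t\le C(s+F1)$, $E(t)\le C$ and $\|Q\|_F^2\le Cn$.*

*(d) $\|h_A-Fh_A\|_2\le C\eta^{1/2}$ whenever $\|A\|\le2$.*

*Proof of Lemma 2.* (a) The identity $\operatorname{Im}Q=Q(\eta I-\operatorname{Im}\Lambda)Q^*$ and Lemma 1 give
$$\eta t+Fh=|g|\,y^T(\operatorname{Im}Q)y/n\le h+\epsilon_ns .$$
Moreover $s\le\|\Lambda-z\|^2t\le C\eta^{-2}t$, so that $\epsilon_ns\le\eta t/2$ for large $n$. Hence $Fh\le h$ and $\eta t\le2$. The function $h$ is positive except at $y=0$, where the kernel vanishes. The Schur test gives $\|F\|\le1$.

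(b) Put $\varphi=|g||y^TQy|/n$ and $N=E(\varphi|g|yy^T)$. For a suitable function $\theta(y)$ of modulus one,
$$\|\varphi\|_2^2=n^{-1}\operatorname{tr}\{Q\,E(\theta\varphi|g|yy^T)\}.$$
By the Cauchy–Schwarz inequality, $E(\theta\varphi|g|yy^T)=N^{1/2}ZN^{1/2}$ with $\|Z\|\le1$. Therefore
$$\|\varphi\|_2^2\le n^{-1}p^{1/2}\|N^{1/2}QN^{1/2}\|_F=(p/n)^{1/2}\langle\varphi,F\varphi\rangle^{1/2}.$$
By (a), $\|\varphi\|_2\le(p/n)^{1/2}$. The first claim follows from $|1-g|=|gq|\le\varphi+\epsilon_ns$. The second follows from $|p+z\operatorname{tr}Q|=|\operatorname{tr}(\Lambda Q)|\le nE(\varphi)$ and Lemma 1.

(c) By (b) and (3.1), $\|E(|g|yy^T)\|\le C$. The Cauchy–Schwarz inequality then gives $|\Lambda v|^2\le CE(|g||y^Tv|^2)$ for every fixed $v\in\mathbb C^p$. Since $zQ=\Lambda Q-I$, for every fixed $u\in\mathbb R^p$,
$$|Qu|^2\le C|u|^2+CE(|g||y^TQu|^2).$$
Multiplying by $|g(u)|/n$ gives $t\le C(s+F1)$, and so $E(t)\le C$. Summing instead over the coordinate vectors $u$ gives $\|Q\|_F^2\le Cp+CnE(t)$.

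(d) Lemma 1 implies $|h_A-Fh_A|\le2\eta t+\epsilon_ns\le3\eta t$. As $\eta t\le2$, we have $\|\eta t\|_2^2\le2\eta E(t)\le C\eta$. □

Below, double integrals are taken with respect to $\mu\otimes\mu$, and $g'=g(y')$, $\phi'=\phi(y')$.

**Lemma 3** *Under (N1), for all large $n$ and every bounded real function $\phi$,*
$$\frac1n\iint|gg'|(y^Ty')^2(\phi-\phi')^2\le C\iint F(y,y')(\phi-\phi')^2 .$$

*Proof of Lemma 3.* Fix a measurable square root of $g$. Define $T:L^2(\mu)\to\mathbb C^p$ and $T':\mathbb C^p\to L^2(\mu)$ by
$$Tf=E(g^{1/2}fy),\qquad(T'v)(y)=g^{1/2}(y)\,y^Tv .$$
Then $TT'=\Lambda$, and both operators have squared norm $\|E(|g|yy^T)\|\le C$. Because $Q\Lambda=\Lambda Q=I+zQ$, the operators
$$\mathcal G=I-z^{-1}T'T,\qquad\mathcal H=I-T'QT$$
are inverse to each other.

Regard $\phi$ as a multiplication operator. The commutators satisfy $[\mathcal G,\phi]=-\mathcal G[\mathcal H,\phi]\mathcal G$, and $\|\mathcal G\|\le C$. Hence the Hilbert–Schmidt norms obey $\|[\mathcal G,\phi]\|_{HS}^2\le C\|[\mathcal H,\phi]\|_{HS}^2$. Writing out the two kernels gives the claim. □

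**Lemma 4** *Let (N1) and (N2) hold, $\|A\|\le1$ and $\eta=\eta_n\to0$. Then*
$$\int_{\mathcal I^+}\min_{|a|\le1}\frac\eta n\|X_{A-aI}\|_*\,dx\to0 .$$

*Proof of Lemma 4.* Put $\ell(y)=|y|^2/p$ and $d\nu=\ell\,d\mu$, so that $\nu(U)=\operatorname{tr}(\Sigma_U)/p\le1$. Fix $K\ge1$ and $\delta,\theta\in(0,1/2)$, and take $\gamma$ from (N2).

*Step 1: exceptional values of $x$.* Call $x$ good if $\nu(|g|<\theta)\le\gamma/4$. For fixed $y$, Kolmogorov's weak $(1,1)$ inequality for the Hilbert transform shows that $\{x:|q|>1/(2\theta)\}$ has Lebesgue measure at most $C\theta|y|^2/n$. This set contains $\{x:|g|<\theta\}$. By Fubini's theorem and (3.1), the $x$ that are not good have measure at most $C\theta/\gamma$. The integrand in the lemma is bounded, since $\eta\|X_A\|_*\le\operatorname{Im}\operatorname{tr}E(R)\le Cn$.

*Step 2: $h_A$ is nearly proportional to $h$.* Fix a good $x$. Let $a\in[-1,1]$ be a $\nu$-median of $h_A/h$, and put $k=h_A-ah=h_{A-aI}$. We claim that $\nu(k>\delta)<\delta$ for all large $n$, uniformly in good $x$. Suppose otherwise. Then also $\nu(k\le0)\ge\delta$, by the choice of $a$.

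The positive part of $k$ satisfies $k_+\le Fk_++|k-Fk|$. Since $0\preceq I-F\preceq2I$, Lemma 2(d) gives
$$\|(I-F)k_+\|_2^2\le2\langle k_+,(I-F)k_+\rangle\le C\eta^{1/2}.$$
Let $u=k_++\eta^{1/4}$ and $\phi=\log u$. Using $(\log v)^2\le v+1/v$, we find
$$\iint F(\phi-\phi')^2\le2\langle1/u,Fu\rangle\le2\big\{1+\eta^{-1/4}\|(I-F)k_+\|_2+\langle1,F1\rangle\big\}\le C.\tag{3.2}$$

For each level $v\in(\log\eta^{1/4},\log\delta)$, the set $U=\{\phi>v\}$ contains $\{k>\delta\}$, and its complement contains $\{k\le0\}$. By (N2), $\iint_{U\times U^c}(y^Ty')^2\ge\gamma p$. Let $V=\{|g|\ge\theta\}$. Pairs outside $V\times V$ contribute at most $2\operatorname{tr}(\Sigma_{V^c}\Sigma)\le\gamma p/2$. Integrating over $v$, and then using the Cauchy–Schwarz inequality, Lemma 3 and (3.2), we get
$$\frac\gamma2\log(\delta\eta^{-1/4})\le\frac1p\iint_{V\times V}(y^Ty')^2|\phi-\phi'|\le\frac C\theta .$$
This is impossible for large $n$, which proves the claim. The same argument applies to $-k$. As $|k|\le2$, it follows that
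$$E(|k|\ell)\le5\delta .\tag{3.3}$$

*Step 3: the nuclear norm.* By Lemma 1 and Lemma 2(a) and (c),
$$\frac\eta n\|X_{A-aI}\|_*\le\frac{2\eta}n\|Q\|_F^2+E(|k|t)+\epsilon_n\le C\{\eta+E(|k|s)+\|k\|_2\}.$$
We have $h\le|gq|\le(st)^{1/2}+\epsilon_ns$ and $E(s\mathbf 1_{\{\ell<1/K\}})\le C/K$. Together with (3.3) and $|k|\le2h$, this gives
$$\|k\|_2^2\le10K\delta+4E(h\mathbf 1_{\{\ell<1/K\}})\le10K\delta+CK^{-1/2}+\epsilon_n .$$
Splitting at $\ell=K$, and using $\|g\|_2\le C$ on the part where $\ell\le K$, we also have
$$E(|k|s)\le C(K\delta)^{1/2}+CE\big(|\operatorname{Im}g|\,\ell\,\mathbf 1_{\{\ell>K\}}\big).\tag{3.4}$$

For fixed $y$, the function $-g/z$ maps the upper half-plane to itself and is asymptotic to $-1/z$ along the imaginary axis. It is thus the Stieltjes transform of a probability measure $\varpi$, and $-\operatorname{Im}g=\int v\eta|v-z|^{-2}\varpi(dv)$. Hence $\int_{\mathcal I^+}|\operatorname{Im}g|\,dx\le C$ uniformly in $y$, and the last term of (3.4) has integral at most $C/K$.

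The upper limit of the integral in the lemma is therefore at most $C\{\theta/\gamma+(K\delta)^{1/2}+K^{-1/4}\}$. Let $\theta\to0$, then $\delta\to0$, then $K\to\infty$. □

The last lemma is deterministic. For positive semi-definite $S$ and $S'$, write $J=(I+S)^{-1}$ and $J'=(I+S')^{-1}$.

**Lemma 5** *Fix $\eta>0$ and a Lipschitz function $\chi:\mathbb R\to[0,1]$ supported in $\mathcal I$. Let $\|A\|\le1$, and let $f$ be admissible in (2.1). The following hold with a constant $C_\eta$ depending only on $\eta$, $\chi$ and $\mathcal I$.*

*(a) For $\psi=\chi$ and $\psi=\chi f$, $\ \|\psi(S)-\psi(S')\|_F\le C_\eta\|J-J'\|_F$.*

*(b) We can write $\chi(S)\{A-f(S)\}=G_0+[J,Z]$, where $\|G_0\|_F^2$ is at most the sum in (2.1), $\|Z\|_F\le C_\eta p^{1/2}$, and $\|[J,Z]\|_F\le C_\eta\|[J,A]\|_F$.*

*Proof of Lemma 5.* For (a), note that
$$\|\psi(S)-\psi(S')\|_F^2=\sum_{i,j}\{\psi(\lambda_i)-\psi(\lambda_j')\}^2(\mathbf p_i^T\mathbf p_j')^2,$$
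and that on $[0,\infty)$, $\psi(\lambda)$ is a Lipschitz function of $(1+\lambda)^{-1}$.

For (b), work in the eigenbasis of $S$. Let $G_0$ keep the entries with $|\lambda_i-\lambda_j|\le\eta$. For all other pairs put $Z_{ij}=\chi(\lambda_i)A_{ij}/(J_{ii}-J_{jj})$, and let the remaining entries of $Z$ be zero. The denominator has modulus at least $1/C_\eta$ whenever $\chi(\lambda_i)\ne0$, which gives the bounds. □

*Proof of Theorem 1.* For part (i), a diagonal argument shows that it is enough to prove $W_n(A,\mathcal I,\eta)\to0$ for arbitrary sequences with $\|A\|\le1$ and $1/\log n\le\eta\to0$. Take a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ near $\mathcal I$ and supported in a compact interval $\mathcal I^+\subset(0,\infty)$. Let $a(x)$ be the smallest minimizer in Lemma 4, extended by $0$ outside $\mathcal I^+$. With $B_x=A-a(x)I$, that lemma gives
$$\frac\eta p\,E\int\chi(x)\operatorname{tr}(B_xRB_xR^*)\,dx\to0 .\tag{3.5}$$

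Expand the trace in the eigenbasis of $S$, and set $f(\lambda)=(2\eta)^{-1}\int_{\lambda-\eta}^{\lambda+\eta}a(x)\,dx$. This $f$ is admissible in (2.1). All diagonal terms are nonnegative. For $\lambda_i\in\mathcal I$ and large $n$, Jensen's inequality gives
$$\int\chi(x)\frac{\eta\{A_{ii}-a(x)\}^2}{|\lambda_i-z|^2}\,dx\ge\{A_{ii}-f(\lambda_i)\}^2 .$$

The off-diagonal entries of $B_x$ do not depend on $x$. Write $\int\chi(x)(\lambda-z)^{-1}dx=\alpha(\lambda)+i\beta(\lambda)$. Then $\beta\ge0$, and $\beta\ge1$ on $\mathcal I$ for large $n$. Since $\chi$ is smooth, $\alpha$ is Lipschitz uniformly in $\eta$. With $\omega=\lambda_j-\lambda_i$, partial fractions show that the coefficient of $A_{ij}^2$ is
$$\begin{aligned}\eta\operatorname{Re}\int\frac{\chi(x)\,dx}{(\lambda_i-z)(\lambda_j-\bar z)}&=\frac{\eta\omega\{\alpha(\lambda_i)-\alpha(\lambda_j)\}+2\eta^2\{\beta(\lambda_i)+\beta(\lambda_j)\}}{\omega^2+4\eta^2}\\&\ge-O(\eta)+\tfrac25\mathbf 1_{\{\lambda_i\in\mathcal I,\,|\omega|\le\eta\}}.\end{aligned}$$
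As $\sum_{i,j}A_{ij}^2\le p$, part (i) follows from (3.5).

For part (ii), there are $\delta>0$, a subsequence, sets $U$ and numbers $\kappa_n\downarrow0$ such that both traces in (N2) are at least $\delta p$, while $\operatorname{tr}(\Sigma_U\Sigma_{U^c})\le\kappa_n^2p$. Let $\Pi$ be the spectral projection of $\Sigma_U$ for $(\kappa_n,\infty)$. Then
$$\operatorname{tr}\{(I-\Pi)\Sigma_U\}\le\kappa_np,\qquad\operatorname{tr}(\Pi\Sigma_{U^c})\le\kappa_np .\tag{3.6}$$

Let $S_1$ and $S_2$ be the sample covariance matrices of $\Pi y\mathbf 1_U$ and $(I-\Pi)y\mathbf 1_{U^c}$. Both vectors satisfy (N1). The expected spectral distributions of $S_1$ and $S_2$ have means at least $\delta-\kappa_n$, and bounded second moments by (3.1). Along a further subsequence they converge to limits that charge $(0,\infty)$. By Lemma 2(b) and Stieltjes inversion, these limits have densities on $(0,\infty)$.

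By Fubini's theorem there is $\sigma>0$ for which the limiting densities $\rho_1$ of $S_1$ and $\rho_2$ of $\sigma^2S_2$ are both positive on a set of positive measure. Choose $\mathcal I$ and $\chi$ as in Lemma 5 with $\int\chi^2\min(\rho_1,\rho_2)>0$.

Now let $S$ be the sample covariance matrix of $y\mathbf 1_U+\sigma y\mathbf 1_{U^c}$, and put $S'=S_1+\sigma^2S_2$. By (3.6),
$$E\|J-J'\|_F^2\le E\|S-S'\|_*=o(p).$$
Since $S'$ commutes with $\Pi$, also $E\|[J,\Pi]\|_F^2=o(p)$. Apply Lemma 5 with $A=\Pi$. For each fixed $\eta$, uniformly over admissible $f$,
$$\begin{aligned}p^{-1}E\|G_0\|_F^2&=p^{-1}E\|\chi(S')\{\Pi-f(S')\}\|_F^2+o(1)\\&=\int\chi^2\{(1-f)^2\rho_1+f^2\rho_2\}+o(1)\ \ge\ \tfrac12\int\chi^2\min(\rho_1,\rho_2)+o(1).\end{aligned}$$
The last integral does not depend on $\eta$, so weak mixing fails.

Finally, bounded weights change each $\Sigma_U$ by bounded factors in the positive semi-definite order. They therefore preserve (N1) and (N2), which proves the last assertion. □

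*Proof of Theorem 2.* Assume $\|A\|\le1$ and fix $\tau\in(0,1)$. Take $\chi$ equal to $1$ on $[\tau,1/\tau]$ and supported in $[\tau/2,2/\tau]$. By Theorem 1 we can choose a fixed $\eta$ and functions $f=f_n$ such that $\limsup p^{-1}E\|G_0\|_F^2\le\tau^2$ in Lemma 5.

The matrix $J-J'$ has norm at most $1$ and rank at most $r_n$, so $\|J-J'\|_F^2\le r_n$. By Lemma 5,
$$\big\|\chi(S')\{A-f(S')\}-[J',Z]\big\|_*\le p^{1/2}\|G_0\|_F+o(p).$$
The map $\mathcal D_{S'}$ contracts the nuclear norm and annihilates $[J',Z]$. Using Lemma 5(a) once more,
$$\|\chi(S')\mathcal D_{S'}(A)-(\chi f)(S)\|_*\le p^{1/2}\|G_0\|_F+o(p).\tag{3.7}$$

Let $N_\tau$ count the eigenvalues of $S$ in $(0,\tau)\cup(1/\tau,\infty)$. By interlacing, the corresponding count for $S'$ is at most $N_\tau+3r_n$.

It remains to treat the null spaces. Let $\Pi_0$ project on $\ker S$, and put $\bar A=\{\operatorname{tr}(A\Pi_0)/\operatorname{tr}\Pi_0\}\Pi_0$, with $\bar A=0$ if $\Pi_0=0$. Define $\Pi_0'$ and $\bar A'$ in the same way from $S'$. The intersection of the two null spaces has codimension at most $r_n$ in each, so $\|\bar A-\bar A'\|_*=O(r_n)$. A uniform unit vector $v$ in a space of dimension $d$ has $\operatorname{var}(v^TAv)\le2/d$. Hence $E\|\Pi_0'\mathcal D_{S'}(A)-\bar A'\|_F^2\le2$.

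Combining these facts with (3.7),
$$\limsup_np^{-1}E\|\mathcal D_{S'}(A)-(\chi f)(S)-\bar A\|_*\le\tau+\limsup_np^{-1}E(N_\tau).$$
This also holds with $S'=S$. The right side tends to $0$ with $\tau$, by (N3) and $E\operatorname{tr}S\le p$. Thus $E\|\mathcal D_{S'}(A)-\mathcal D_S(A)\|_*=o(p)$. The difference has operator norm at most $2$, and the theorem follows. □

*Proof of Theorem 3.* Conditioning on the first part of the sample and its eigenbasis, (N1) gives
$$E\|\widehat\Sigma_m-\widehat\Sigma_{{\rm Ideal},m}\|_F^2=O\{p/(n-m)\}.\tag{3.8}$$
Part (i) follows from (3.8), Theorem 2 with $S'=(m/n)\widetilde\Sigma_1$, and convexity of the squared norm.

For part (ii), write $Y\approx Y'$ if $Y-Y'$ is the sum of a symmetric matrix of rank $o_P(p)$ and one of operator norm $o_P(1)$. This holds in particular when $\|Y-Y'\|_*=o_P(p)$. Let $S_x$ and $S_e$ be the sample covariance matrices of $x$ and $e$. Both $S$ and $(m/n)\widetilde\Sigma_1$ differ from $S_e$ by rank $o(p)$. So Theorem 2 gives $\mathcal D_{\widetilde\Sigma_1}(\Sigma_e)\approx\mathcal D_S(\Sigma_e)$.

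Next we remove the factors. We have $S\succeq BS_xB^T/2-S_e$ and $\|S_e\|\le\|S_e\|_F=O_P(p^{1/2})$. Also $S_x\succeq I/2$ with probability tending to one, and on that event
$$\sum_{i:\lambda_i\le p^{1/2}}|B^T\mathbf p_i|^2\le4r(p^{1/2}+\|S_e\|)=o_P(p).$$
Only $O_P(p^{1/2})$ eigenvalues exceed $p^{1/2}$. Hence $\mathcal D_S(BB^T)\approx0$, and the same argument applies to $\widetilde\Sigma_1$. As $\Sigma=BB^T+\Sigma_e$, we conclude that
$$\widehat\Sigma_{{\rm Ideal},m}\approx\mathcal D_S(\Sigma_e)\approx\widehat\Sigma_{\rm Ideal}.$$

The assumptions imply $E(v^Ty)^4\le C(v^T\Sigma v)^2$ for all $v$. For the eigenvectors $\mathbf p_{1i}$ of $\widetilde\Sigma_1$, let $\xi_i=\mathbf p_{1i}^T\widetilde\Sigma_2\mathbf p_{1i}/\mathbf p_{1i}^T\Sigma\mathbf p_{1i}$. Conditionally, $\xi_i$ is an average of $n-m$ nonnegative i.i.d. variables with mean $1$ and second moment at most $C$. Its variance is at most $C/(n-m)$. Chernoff's bound with $e^{-v}\le1-v+v^2/2$ gives $P(\xi_i<1/2)\le e^{-(n-m)/(8C)}$.

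So $\min_i\xi_i\ge1/2$ with probability tending to one. It follows that $\widehat\Sigma_m\approx\widehat\Sigma_{{\rm Ideal},m}$, and that
$$p^{-1}\operatorname{tr}(\Sigma\widehat\Sigma_m^{-1})=p^{-1}\sum_i\xi_i^{-1}\overset P\to1 .\tag{3.9}$$

Since $M$ is fixed, $\widehat\Sigma_{m,M}\approx\mathcal D_S(\Sigma_e)\approx\widehat\Sigma_{\rm Ideal}$. With probability tending to one, these three matrices have eigenvalues bounded away from $0$. Their traces are $O_P(p)$, and their spectral distributions are within Lévy distance $o_P(1)$. Hence their log-determinants differ by $o_P(p)$.

Convexity of the matrix inverse and (3.9) give $\operatorname{tr}(\Sigma\widehat\Sigma_{m,M}^{-1})\le p+o_P(p)$. In the other direction,
$$\operatorname{tr}(\Sigma\widehat\Sigma_{m,M}^{-1})\ge\operatorname{tr}(\Sigma_e\widehat\Sigma_{m,M}^{-1})=\operatorname{tr}\{\Sigma_e\mathcal D_S(\Sigma_e)^{-1}\}+o_P(p)=p+o_P(p).$$
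As $\operatorname{tr}(\Sigma\widehat\Sigma_{\rm Ideal}^{-1})=p$, part (ii) is proved. □

*Proof of Theorem 4.* We build two blocks that are decoupled in the full sample, but become coupled when observations are removed. In this proof $c_0$ denotes positive constants.

*Step 1: the distribution.* Let $\xi_1,\xi_2,\xi_3$ be independent standard normal vectors of dimensions $\lfloor3n/10\rfloor$, $\lfloor3n/10\rfloor$ and $d=\lfloor n/5\rfloor$. For $\kappa\in(0,1]$, let $y$ be one of the following five types, each with probability $1/5$:
$$(\xi_1,0,0),\quad(0,2\xi_2,0),\quad(0,0,\xi_3),\quad\kappa(\xi_1,0,\xi_3),\quad\kappa(0,\xi_2,\xi_3).$$
Then (N1) holds and $I/5\preceq\Sigma\preceq I$. As $\kappa\to0$, $\Sigma\to\operatorname{diag}(I,4I,I)/5$.

For a subsample $T$, write $n^{-1}\sum_{j\in T}y_jy_j^T=W_0+\kappa^2W_1$, where $W_0$ collects the first three types. The space $K=\ker W_0$ splits along the blocks as $K_1\oplus K_2\oplus K_3$. Let $C_T$ be the compression of $W_1$ to $K$, let $\Pi$ project $K$ on $K_2$, and put
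$$\Delta_T=\min\{\|\Pi-D\|_F^2:DC_T=C_TD\}.$$

Fix $n$, the types and the normal variables, and let $\kappa\to0$. Every limit point of eigenbases of $W_0+\kappa^2W_1$ is an eigenbasis of $W_0$. Projecting the eigenvalue equation on $K$ and dividing by $\kappa^2$ shows that its members in $K$ are eigenvectors of $C_T$. This has two consequences.

(a) The lower limit of the ideal loss for the subsample $T$ is at least $(3/5)^2\Delta_T$.

(b) Suppose that all five type counts in the full sample are within $n/100$ of $n/5$, and that the count $N$ of the third type is at least $d$. Then almost surely $K_3=\{0\}$, $C_T$ is nonsingular, and both $W_0$ and $C_T$ are block diagonal with simple nonzero eigenvalues. Each limiting eigenvector thus lies in a single block, and the ideal loss for the full sample tends to $0$.

There are finitely many subsamples. We can therefore choose $\kappa=\kappa_n$ so small that, with probability at least $1-1/n$, (a) and (b) hold up to an error $1/n$, simultaneously for all $T$. This fixes the distribution.

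Let $\mathcal E=\{d\le N\le d+an^{1/2}/10\}$. By the central limit theorem, $P(\mathcal E)\to\Phi(a/4)-1/2$. Let $T$ be the first part of a split. The held-out part contains $\{1+o_P(1)\}(n-m)/5$ observations of the third type. Hence, on $\mathcal E$ and outside an event of vanishing probability, the full-sample ideal loss is at most $1/n$ and
$$k=\dim K_3\in[(n-m)/20,\ n-m].$$

*Step 2: a lower bound for $\Delta_T$.* Condition on the types and on the observations of the first three types. In orthonormal bases of $K_1,K_2,K_3$,
$$C_T=YY^T,\qquad Y=\begin{pmatrix}Y_1&0\\0&Y_2\\Z_1&Z_2\end{pmatrix}.$$
The nonzero blocks have independent $N(0,1/n)$ entries. Each $Y_j$ has asymptotically $n/10$ rows and $n/5$ columns, and each $Z_j$ has $k$ rows.

Take $z=x+i\eta$, with $x\in[0.2,0.3]$ and $\eta=Lk/n$ for a large constant $L$. Then $c_0n^{-1/2}\le\eta\to0$. Put $G_j=(Y_j^TY_j-z)^{-1}$ and $B_j=G_j^*Y_j^TY_jG_j$.

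By Theorem 3.3 of Pillai and Yin (2014), the spectral distribution of a white Wishart matrix whose aspect ratio has a limit in $(0,1)$ is within Kolmogorov distance $O_P(n^{-1+\varepsilon})$ of the Marchenko–Pastur law with the same ratio, for every $\varepsilon>0$. For $Y_jY_j^T$, the interval $[0.2,0.3]$ is interior to the limiting support. Also $\eta\operatorname{tr}B_j=\operatorname{Im}(z\operatorname{tr}G_j)$. Integration by parts therefore gives, with probability tending to one and with constants free of $L$,
$$|\operatorname{tr}G_j|\le Cn,\qquad c_0n/\eta\le\operatorname{tr}B_j\le Cn/\eta .$$
Since $\|G_j\|\le1/\eta$ and $\|B_j\|\le C/\eta^2$, we also get $\|G_j\|_F^2\le Cn/\eta$ and $\|B_j\|_F^2\le Cn/\eta^3$.

For a real symmetric $B$ independent of $Z_j$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and a $1/4$-net of the unit sphere of $\mathbb R^k$ give, with probability at least $1-2e^{-k}$,
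$$\|Z_jBZ_j^T-n^{-1}\operatorname{tr}(B)I\|\le Cn^{-1}(k^{1/2}\|B\|_F+k\|B\|).$$
Apply this to $B_j$, $\operatorname{Re}G_j$ and $\operatorname{Im}G_j$. The errors are at most $CL^{-1/2}/\eta$, $CL^{-1/2}$ and $CL^{-1/2}$ respectively. For $L$ large enough, and with $H=I+\sum_jZ_jG_jZ_j^T$, we obtain
$$Z_jB_jZ_j^T\succeq(c_0/\eta)I,\qquad\|H\|\le C.$$

By the Woodbury formula, the $(1,2)$ block of $\mathcal R=(C_T-z)^{-1}$ is
$$\mathcal R_{12}=-z^{-1}(Y_1G_1Z_1^T)H^{-1}(Y_2G_2Z_2^T)^T .$$
Thus $\|\mathcal R_{12}\|_F^2\ge c_0k/\eta^2$ with probability tending to one, uniformly in $x$. By Fubini's theorem and Markov's inequality, with probability tending to one this holds on at least half of $[0.2,0.3]$.

Now $\mathcal R_{12}$ is a block of $[\mathcal R,\Pi]$, which equals $[\mathcal R,\Pi-D]$ for every $D$ commuting with $C_T$. As $\eta\int_{\mathbb R}\mathcal R\mathcal R^*dx=\pi I$,
$$4\pi\Delta_T\ge\eta\int_{\mathbb R}\|[\mathcal R,\Pi]\|_F^2\,dx\ge c_0k/\eta=c_0n/L .$$

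*Step 3: averaging.* By (a), Step 2 and Markov's inequality, on $\mathcal E$ and outside an event of vanishing probability, at least half of the $M$ splits have ideal loss at least $c_0n$. Each map $\mathcal D_{\widetilde\Sigma_1}$ is an orthogonal projection for the Frobenius inner product, so (3.8) gives
$$\operatorname{tr}\{\Sigma(\Sigma-\widehat\Sigma_{m,M})\}=\frac1M\sum_{j=1}^M\|\Sigma-\widehat\Sigma^{(j)}_{{\rm Ideal},m}\|_F^2+o_P(n).$$
Since $\|\Sigma\|_F^2\le p$, the Cauchy–Schwarz inequality yields $\|\Sigma-\widehat\Sigma_{m,M}\|_F^2\ge c_0n$ on $\mathcal E$, outside an event of vanishing probability. The full-sample ideal loss is at most $1/n$ there, and the theorem follows. □

*Proof of Proposition 1.* For (N2), suppose that both traces are at least $\delta p$. By (3.1), both $U$ and $U^c$ have probability at least $\delta^2$. By (N4), choose $\varepsilon$ such that, for large $n$, $P(|\Pi y|^2\le\varepsilon p)\le\delta^2/2$ for all $\Pi$ of rank at least $p/4$. For these $\Pi$ we have $\operatorname{tr}(\Pi\Sigma_U)\ge\beta p$, where $\beta=\varepsilon\delta^2/2$. So fewer than $p/4$ eigenvalues of $\Sigma_U$ lie below $\beta$, and likewise for $\Sigma_{U^c}$. Hence $\operatorname{tr}(\Sigma_U\Sigma_{U^c})\ge\beta^2p/2$.

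For (N3), take $r=\lfloor(1-\delta)\min(n,p)\rfloor$ observations. Keep those whose squared distance from the span of the other $r-1$ exceeds $\varepsilon p$. By (N4), for small $\varepsilon$ the expected number kept is at least $(1-\delta)r$. Let $G$ be the Gram matrix of the kept vectors, divided by $n$. The diagonal entries of $G^{-1}$ are at most $n/(\varepsilon p)$, so $G$ has at most $\tau n/\varepsilon$ eigenvalues below $\tau$. Therefore
$$E\,\#\{i:0<\lambda_i<\tau\}\le\min(n,p)-(1-\delta)r+\tau n/\varepsilon .$$
Divide by $p$, and let $n\to\infty$, $\tau\to0$ and $\delta\to0$ in turn.

Assumption (N1) is immediate for all four profiles, so it remains to check (N4). For profile (I), and conditionally on $x$ for profile (II), $|\Pi y|^2$ has mean at least a constant multiple of $\delta p$ and variance at most a constant multiple of its mean. Chebyshev's inequality applies.

For profile (III), let $v_j$ be an orthonormal basis of the range of $\Pi$. If $|\Pi y|^2\le\varepsilon p$, then at least half of the $(v_j^Ty)^2$ are at most $2\varepsilon/\delta$. By Markov's inequality this has probability $O\{(\varepsilon/\delta)^{1/2}\}$.

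Finally, (N4) is preserved by finite mixtures. For a scalar multiplier $\xi$, it is preserved because $P(\xi^2|\Pi y|^2\le\varepsilon p)\le P(\xi^2\le\varepsilon^{1/2})+P(|\Pi y|^2\le\varepsilon^{1/2}p)$. □

# References

Ajanki, O., Erdős, L., and Krüger, T. (2017). Singularities of solutions to quadratic vector equations on the complex upper half-plane. *Communications on Pure and Applied Mathematics*, 70(9):1672–1705.

Alt, J., Erdős, L., and Krüger, T. (2017). Local law for random Gram matrices. *Electronic Journal of Probability*, 22(25):1–41.

Anantharaman, N. and Le Masson, E. (2015). Quantum ergodicity on large regular graphs. *Duke Mathematical Journal*, 164(4):723–765.

Bartz, D. (2016). Cross-validation based nonlinear shrinkage. arXiv:1611.00798.

Cipolloni, G., Erdős, L., and Schröder, D. (2021). Eigenstate thermalization hypothesis for Wigner matrices. *Communications in Mathematical Physics*, 388:1005–1048.

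Ding, X., Li, Y., and Yang, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.

*Eigenstate thermalization hypothesis for sample covariance matrices with general covariance* (2026). Preprint, arXiv:2612.09201.

Fan, Z., Ma, R., Paquette, E., and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator (with supplementary materials). *The Annals of Statistics*, 44(3):928–953.

Lamrani, L., Bongiorno, C., and Potters, M. (2025). Optimal data splitting for holdout cross-validation in large covariance matrix estimation. arXiv:2503.15186.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, 151(1-2):233–264.

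Louart, C. (2021). Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644, revised version.

Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

Moser, J. (1961). On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics*, 14(3):577–591.

Pillai, N. S. and Yin, J. (2014). Universality of covariance matrices. *The Annals of Applied Probability*, 24(3):935–1001.

Riabov, V. and Erdős, L. (2024). Eigenstate thermalization hypothesis for Wigner-type matrices. arXiv:2403.10359.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9.

Silverstein, J. and Bai, Z. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54(2):175–192.

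Zelditch, S. (1996). Quantum mixing. *Journal of Functional Analysis*, 140(1):68–86.
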